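\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb,thmtools}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\one}{\mathbf{1}}

\title{The Careless Coupon Collector's Problem\\ for All Loss Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Careless Coupon Collector's Problem (CCCP) of Cruciani and Dudeja, one of $n$ coupon types is drawn uniformly in each round, and then every type in the collection is lost independently with probability $p$. Long found the asymptotics of the completion time $T$ for fixed $p$. We give closed forms for the mean and the generating function of $T$, valid for all $n$ and $p\in(0,1)$, and we determine $\E[T]$ up to a factor $1+o(1)$ for every $p=p(n)$. The regimes differ from the mean-field prediction. We have $\E[T]=\Theta(n\ln n)$ if and only if $n^2p\le\ln\ln n+\ln\ln\ln n+O(1)$, and for $p=c_0/n$ with $c_0$ constant the growth rate is an explicit integral, strictly larger than $\ln(1+c_0)$. We show that $T$ is always within Wasserstein distance $O(\min\{n,1/p\})$ of a shifted exponential variable, and we find its limit law whenever $n^2p$ has a limit in $[0,\infty]$. Finally, keeping the draws uniform, we extend the first-order asymptotics of the mean and of the law to arbitrary type-dependent loss probabilities.
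\end{abstract}

\section{Introduction}

A collector who draws uniformly among $n$ coupon types needs about $n\ln n$ rounds to see them all, with Gumbel fluctuations of order $n$~\cite{ER61}. Cruciani and Dudeja~\cite{CD26} asked how this changes if coupons can be lost, as happens to the pages of a web index or the entries of a cache. They called the resulting process the Careless Coupon Collector's Problem (CCCP). They described its completion time through a mean-field analysis, gave upper and lower bounds that are far apart, and conjectured that the lower bound is tight. Long~\cite{Lon26} showed that it is not tight when the loss probability is a fixed constant, and found the correct asymptotics in that case.

The transitions of the process, however, take place when the loss probability tends to zero with $n$. In this paper we solve the model exactly and describe the completion time over the whole range of the loss probability.

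\paragraph*{Formal definition of CCCP}
Let $n\ge2$, $p\in(0,1)$ and $q:=1-p$. The collection starts at $S_0=\emptyset$ and evolves by
\[
S_{t+1}=(S_t\cup\{C_t\})\setminus\{\,i: L_{i,t}=1\,\}.
\]
Here $C_t$ is uniform on $[n]=\{1,\dots,n\}$, the indicator $L_{i,t}$ equals $1$ with probability $p$, and all these variables are independent. The \emph{hitting time} is $T=T_{n,p}:=\min\{t: S_t=[n]\}$. In the \emph{non-uniform} model, $L_{i,t}$ equals $1$ with a probability $p_i\in[0,1)$ that depends on the type, where not all $p_i$ vanish. The draws remain uniform.

Our formulas use the quantities
\begin{equation}\label{eq:defs}
r_k:=1+\frac nk\big(q^{-k}-1\big),\qquad \Pi_k:=\prod_{j=1}^k r_j,\qquad W:=\frac{\Pi_n-1}{1-q^n},
\end{equation}
with $\Pi_0=1$. We write $H_n$ for the harmonic number and $\xi$ for an exponential variable of mean $1$. The Wasserstein distance $\dW(X,X')$ is the least value of $\E|X-X'|$ over all couplings. Finally, $L_n:=\ln\ln n+\ln\ln\ln n$.

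\paragraph*{Behavior of the dynamics}
In equilibrium, a given type is held with probability $q_*=q/(q+np)$. The mean-field analysis of~\cite{CD26} treats types and rounds as independent. It predicts a hitting time of order $n\ln n+q_*^{-n}$, and hence the classical order $n\ln n$ for all $p=o(\ln n/n^2)$.

Both independence assumptions make the collector look faster than it is. First, types compete for draws. The equilibrium probability of a complete collection turns out to be $1/\Pi_n$, whereas $q_*^{n}=1/r_1^n$ and $r_k$ increases with $k$. Second, a complete collection lasts $1/(1-q^n)$ rounds on average, so for small $p$ the complete rounds come in long runs. The quantity $W$ accounts for both effects. By Kac's formula, it is the mean time needed to restore a complete collection that has just been broken. We show that $T$ behaves like $n\ln n+W\xi$.

\paragraph*{Our contributions}
\begin{itemize}
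\item \textbf{Exact solution.} For all $n$ and $p$ we compute the generating function of $T$ and obtain
\[
\E[T]=\sum_{k=1}^n\frac nk\,q^{-k}\,\Pi_{k-1}
\]
(\cref{thm:exact}). This takes $O(n)$ arithmetic operations, against $O(n^2)$ in~\cite{CD26}.

\item \textbf{Expected hitting time.} We prove that $\E[T]\sim n\ln n+W$ uniformly in $p\in(0,1)$, with error bounds valid for every $n$ (\cref{thm:mean}). This gives explicit asymptotics in every regime (\cref{cor:regimes}). The classical order holds exactly when $n^2p\le L_n+O(1)$. For constant $c_0>0$ and $p=c_0\ln n/n^2$ we get $\E[T]\sim n^{1+c_0}/(c_0\ln n)$. For $p=c_0/n$ we get
\[
\E[T]\sim A(c_0)\,e^{nI(c_0)},\qquad\text{where}\quad I(c):=\int_0^1\ln\Big(1+\frac{e^{cx}-1}{x}\Big)dx
\]
and $A(c_0)$ is explicit. The lower bound of~\cite{CD26} is not tight for any sequence $p(n)$ (\cref{cor:meanfield}).

\item \textbf{Distribution.} For all $n$ and $p$, the law of $T$ is within Wasserstein distance $5/(p+q/n)$ of an explicit shifted exponential law (\cref{thm:law}). The limit law is Gumbel for $n^2p\to0$ and exponential for $n^2p\to\infty$, and we identify it when $n^2p$ has a finite positive limit (\cref{thm:limits}).

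\item \textbf{Non-uniform losses.} For arbitrary $p_1,\dots,p_n$ and the corresponding value of $W$, we prove that $\dW(T,\,n\ln n+W\xi)=o(n\ln n+W)$ (\cref{thm:nonuniform}). This model was proposed for future study in~\cite{CD26}.
\end{itemize}

\paragraph*{Future research directions}
Two questions remain. We do not treat non-uniform draws, for which the classical term $n\ln n$ must be replaced and several time scales may coexist. Also, for non-uniform losses our expression for $W$ involves an average over permutations. We evaluate it explicitly when $n^2\sum_ip_i^2\to0$, but we do not know how to approximate it efficiently in general.

\subsection{Related work}

Cruciani and Dudeja~\cite{CD26} proved that $\E[T]\ge q_*^{-n}/5$, gave an upper bound containing the factor $q^{-n^2\ln n}$, and established the metastability of $|S_t|$. The closest work to ours is that of Long~\cite{Lon26}. For \emph{fixed} $p$ he proved that
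\begin{equation}\label{eq:long}
\E[T]\sim (q;q)_\infty\,\frac{n^n}{n!}\,q^{-n(n+1)/2},\qquad (q;q)_\infty:=\prod_{k\ge1}(1-q^k),
\end{equation}
and that $T/\E[T]$ is asymptotically exponential. Building on the theory of almost exponential hitting times~\cite{Ald82}, he identified the relevant scale as the inverse of the stationary rate of entry into $[n]$. In our notation this inverse is $\Pi_n/(1-q^n)$. We recover his asymptotics as one regime, and show that \eqref{eq:long} holds whenever $p\sqrt n\to\infty$. For fixed $p$, \cref{thm:law} also sharpens the exponential approximation to an additive error $O(1)$.

Attrill and Garoni~\cite{AG26} analyzed the \emph{clumsy} collector, who can lose only the type just drawn, for loss probabilities that depend on $n$. That model has a product equilibrium, which CCCP does not. Like them, we write the generating function as a quotient given by a renewal equation. The three limit laws of \cref{thm:limits} also appear in their work, where the critical scale is $1/n$ rather than $1/n^2$. Other related models are the collector with resets~\cite{JT24} and random walks with binomial catastrophes~\cite{BRS19}.

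We use two general ideas about hitting times. One is the spectral description of passage times in skip-free chains~\cite{BS87,Fil09}, which we combine with total positivity~\cite{GK37,Pin98}. The other is the representation of hitting times through strong stationary times and geometric sums; see~\cite{FL14,Dal19} and the work of M.~Brown discussed there.

\subsection{Applications}

In the applications proposed in~\cite{CD26}, $T$ is the first time at which all pages of an index, entries of a cache, or devices of a network are up to date together. Our results say how fast such a system must poll. To be synchronized within $O(n\ln n)$ polls on average, it can tolerate a loss probability of only about $\ln\ln n/n^2$ per item and poll. Beyond that point, raising $n^2p$ by one unit multiplies the expected time by about $e$, as long as $p=o(n^{-3/2})$. If items have different loss probabilities and $n^2\sum_ip_i^2\to0$, then to first order only the sum $\sum_ip_i$ matters (\cref{cor:small}).

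\section{Preliminaries}\label{sec:prel}

Everything in this section holds in the non-uniform model. We put $q_i:=1-p_i$, $q_A:=\prod_{i\in A}q_i$ and $Q:=q_{[n]}$.

\subsection{Some observations on CCCP}

Let $\tau_i:=\min\{s\ge1:C_{s-1}=i\}$ be the number of draws needed to see type $i$, and let $\tau:=\max_i\tau_i$ be the classical completion time.

\begin{observation}\label{obs:monotone}
We have $T\ge\tau$, and $T$ is stochastically increasing in each $p_i$.
\end{observation}

The first claim is immediate. The second follows from the coupling in~\cite[Proposition~2]{CD26}: with the same draws and more losses, the collection is smaller at all times.

\begin{observation}\label{obs:phases}
Let $M_k$ be the number of draws made while exactly $k$ types are still unseen, and let $A_k$ be the set of those types. The $M_k$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $k/n$. They are independent of $A_1\subset\dots\subset A_n$, which is a uniformly random maximal chain of subsets. Moreover,
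\[
\tau=\sum_{k=1}^nM_k,\qquad \prod_{i=1}^nq_i^{\tau_i}=\prod_{k=1}^nq_{A_k}^{M_k}.
\]
In particular $\E[\tau]=nH_n$ and $\Var\tau\le2n^2$, so $\E|\tau-n\ln n|=O(n)$.
\end{observation}

The indicators $\one\{C_s=i\}$, for $s<t$ and $i\in[n]$, are negatively associated~\cite{DR98}. The variable $\tau_i\wedge t$ is a non-increasing function of the indicators of type $i$. Hence, for non-negative non-increasing functions $f_i$,
\begin{equation}\label{eq:NA}
\E\Big[\prod_if_i(\tau_i\wedge t)\Big]\le\prod_i\E\big[f_i(\tau_i\wedge t)\big].
\end{equation}

\subsection{Joint probabilities}

We now study the probability of holding all types at once. Define
\[
u_t:=\Pr(S_t=[n]\mid S_0=\emptyset),\qquad v_t:=\Pr(S_t=[n]\mid S_0=[n]),
\]
and
\[
Y_t:=\prod_iq_i^{\tau_i\wedge t},\qquad Y:=\prod_iq_i^{\tau_i},\qquad \pi_*:=\E[Y].
\]

\begin{lemma}\label{lem:reversal}
For every $t\ge0$, we have $u_t=\E[Y\one\{\tau\le t\}]$ and $v_t=\E[Y_t]$. Hence $u_t$ increases to $\pi_*$ and $v_t$ decreases to $\pi_*$.
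\end{lemma}
\begin{proof}
Condition on the draws. If type $i$ was last drawn in round $t-s$, it belongs to $S_t$ exactly when it survives $s$ loss steps. If it was never drawn, it belongs to $S_t$ exactly when it belongs to $S_0$ and survives $t$ loss steps. These events are conditionally independent for different types. The claim follows because $(C_{t-1},\dots,C_0)$ has the same law as $(C_0,\dots,C_{t-1})$.
\end{proof}

Thus $\pi_*$ is the equilibrium probability of a complete collection. Let $\delta_t:=v_t-\pi_*\ge0$.

\begin{lemma}\label{lem:decay}
We have $\pi_*\ge Q^n$ and $1-\pi_*\le n(1-Q)$. For every $s\ge0$, we have $\sum_{t\ge s}\delta_t\le n\delta_s$.
\end{lemma}
\begin{proof}
Let $B$ be the set of types unseen after $t$ draws. Then $Y_{t+1}=Y_tq_B$ and $Y=Y_t\prod_{i\in B}q_i^{\tau_i-t}$. Given the first $t$ draws, each $\tau_i-t$ with $i\in B$ has mean $n$. By Jensen's inequality, the conditional mean of $Y$ is at least
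\[
Y_tq_B^n\ge Y_t\big(1-n(1-q_B)\big).
\]
For $t=0$ this gives the first two claims. In general it gives $\delta_t\le n\E[Y_t-Y_{t+1}]=n(\delta_t-\delta_{t+1})$, which we sum over $t\ge s$.
\end{proof}

For $0<z<1$, let $U(z)$, $V(z)$ and $D(z)$ be the generating functions of $(u_t)$, $(v_t)$ and $(\delta_t)$.

\begin{lemma}\label{lem:renewal}
We have $\E[z^T]=U(z)/V(z)$. Moreover, $T$ is distributed as $Z+R$, where $Z$ and $R$ are independent non-negative variables with
\[
\Pr(Z\le t)=\frac{u_t}{\pi_*},\qquad \E[z^R]=\frac1{1+(1-z)D(z)/\pi_*},\qquad \E[R]=\frac{D(1)}{\pi_*}.
\]
\end{lemma}
\begin{proof}
The strong Markov property gives $u_t=\sum_{s\le t}\Pr(T=s)v_{t-s}$, which is the first claim. By \cref{lem:reversal}, $u_t/\pi_*$ is a distribution function, and $(1-z)U(z)=\pi_*\E[z^Z]$. The remaining factor of $\E[z^T]$ is
\[
\frac{\pi_*}{(1-z)V(z)}=\frac{\pi_*}{\pi_*+(1-z)D(z)}=\frac{\pi_*}{1-\sum_{t\ge1}(v_{t-1}-v_t)z^t}.
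\]
The coefficients $v_{t-1}-v_t$ are non-negative and add up to $1-\pi_*$. So this factor is the generating function of a geometric sum $R$. Its mean is read off at $z=1$, where $D(1)$ is finite by \cref{lem:decay}.
\end{proof}

\section{Equilibrium}\label{sec:equilibrium}

In this section we compute $\pi_*$.

\begin{proposition}\label{prop:pi}
In the non-uniform model, with $A_1\subset\dots\subset A_n$ a uniformly random maximal chain,
\begin{equation}\label{eq:pi}
\pi_*=\E\bigg[\prod_{k=1}^n\Big(1+\frac nk\big(q_{A_k}^{-1}-1\big)\Big)^{-1}\bigg].
\end{equation}
In particular, $\pi_*=1/\Pi_n$ when all $p_i$ equal $p$.
\end{proposition}
\begin{proof}
Use \cref{obs:phases} and the identity $\E[x^{M_k}]=\big(1+\frac nk(x^{-1}-1)\big)^{-1}$, valid for $0<x\le1$.
\end{proof}

From here until \cref{sec:nonuniform}, all $p_i$ equal $p$. We set
\[
\theta:=\ln\frac1q,\qquad c:=n\theta,\qquad \kappa:=n^2\theta,\qquad \lambda_k:=q^k\Big(1-\frac kn\Big)\quad(0\le k\le n).
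\]
Note that $\theta\ge p$, and that $\theta=p+O(p^2)$ as $p\to0$. We have
\begin{equation}\label{eq:rk}
r_k=\frac{n(1-\lambda_k)}{kq^k}=1+c\,\frac{e^{\theta k}-1}{\theta k}.
\end{equation}
So $r_k$ increases with $k$, and $r_k\ge r_1=1/q_*\ge1+c$. Since $1-q^n\le\min\{1,c\}$, it follows that
\begin{equation}\label{eq:Wlower}
W\ge\frac{\Pi_n-1}{\min\{1,c\}}\ge\frac{(1+c)^n-1}{c}\ge n+\frac{(n-1)\kappa}2.
\end{equation}

The next two estimates hold for all $n$ and $p$. The first is sharp when $p\to0$, and the second when $p\sqrt n\to\infty$.

\begin{proposition}\label{prop:Pi}
There are $\epsilon_1\in[0,\theta/8]$ and $\epsilon_2\in[0,2/(n\theta^2)]$ such that
\[
\Pi_n=\frac{e^{nI(c)+c/2}}{\sqrt{1+c}}\;e^{\epsilon_1}
=\frac{n^n}{n!}\,q^{-n(n+1)/2}\prod_{k=1}^n(1-q^k)\;e^{\epsilon_2}.
\]
\end{proposition}
\begin{proof}
Let $F(x):=\ln\big(1+\int_0^ce^{xy}\,dy\big)$. Then $\ln r_k=F(k/n)$, $F(0)=\ln(1+c)$, $F(1)=c$ and $\int_0^1F=I(c)$. The function $F$ is the logarithm of the Laplace transform of a positive measure on $[0,c]$. Hence it is convex and $0\le F'\le c$. The trapezoidal rule gives
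\[
\sum_{k=1}^nF(k/n)=nI(c)+\frac{F(1)-F(0)}2+\epsilon_1,\qquad 0\le\epsilon_1\le\frac1{8n}\int_0^1F''\le\frac\theta8.
\]
For the second formula, write $1-\lambda_k=(1-q^k)\big(1+\frac{k}{n(e^{\theta k}-1)}\big)$ in \eqref{eq:rk}. Since $y/(e^y-1)$ is decreasing,
\[
\sum_{k\ge1}\frac k{n(e^{\theta k}-1)}\le\frac1{n\theta^2}\int_0^\infty\frac{y\,dy}{e^y-1}\le\frac2{n\theta^2}.\qedhere
\]
\end{proof}

\section{Hitting time}\label{sec:hitting}

We solve the model in \cref{sec:exact} and estimate the mean in \cref{sec:bounds}. We compare the result with the mean-field analysis in \cref{sec:meanfield}, and we describe the distribution in \cref{sec:law}.

\subsection{Exact computation}\label{sec:exact}

\begin{theorem}\label{thm:exact}
For all $n$ and $p\in(0,1)$ and every $w>1$, we have $\E[w^{-T}]=1/\Phi(w)$, where
\[
\Phi(w):=\sum_{k=0}^n\frac{n^k}{k!\,q^{k(k+1)/2}}\prod_{j=0}^{k-1}(w-\lambda_j).
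\]
Consequently,
\begin{equation}\label{eq:exact}
\E[T]=\sum_{k=1}^n\frac nk\,q^{-k}\,\Pi_{k-1},
\end{equation}
which can be computed with $O(n)$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $z=1/w$ and
\[
g_k:=\E\big[(zq^k)^{M_k}\big]=\frac{kq^k/n}{w-\lambda_k}.
\]
By \cref{lem:reversal,obs:phases}, $(1-z)U(z)=\E[Yz^\tau]=\prod_{k=1}^ng_k$.

Next, $v_t-u_t=\E[Y_t\one\{\tau>t\}]$. If $k$ types are unseen after $t$ draws, then $t=\sum_{j>k}M_j+s$ with $0\le s<M_k$, and $z^tY_t=(zq^k)^s\prod_{j>k}(zq^j)^{M_j}$. Since $\Pr(M_k>s)=(1-k/n)^s$, we get
\[
V(z)-U(z)=\sum_{k=1}^n\frac1{1-\lambda_kz}\prod_{j>k}g_j.
\]
By \cref{lem:renewal} and the identity $(1-\lambda_kz)g_k=zkq^k/n$,
\begin{equation}\label{eq:Phi}
\frac1{\E[z^T]}=1+\frac{V(z)-U(z)}{U(z)}=1+\sum_{k=1}^n\frac{n(w-1)}{kq^k}\prod_{j=1}^{k-1}\frac{n(w-\lambda_j)}{jq^j}.
\end{equation}
The right-hand side is $\Phi(w)$, because $\lambda_0=1$. Finally $\E[T]=\Phi'(1)$, which equals \eqref{eq:exact} by \eqref{eq:rk}. Each of $q^{-k}$ and $\Pi_k$ is obtained from its predecessor in $O(1)$ operations.
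\end{proof}

At $p=0$, formula \eqref{eq:exact} reduces to $nH_n$. Its last term is $\Pi_n$, because $r_n=q^{-n}$. Thus $\E[T]\ge\Pi_n\ge q_*^{-n}$.

\subsection{Asymptotic bounds}\label{sec:bounds}

\begin{theorem}\label{thm:mean}
There is an absolute constant $C$ such that, for all $n$ and $p\in(0,1)$,
\[
0\le\E[T]-n(H_n-1)-W\le C\min\{\kappa,1/\kappa\}\,W.
\]
In particular, $\E[T]=(1+o(1))(n\ln n+W)$ as $n\to\infty$, uniformly in $p$.
\end{theorem}
\begin{proof}
The $k$-th term of \eqref{eq:exact} is $t_k=(\Pi_k-\Pi_{k-1})/(1-q^k)$. Hence $W=\sum_kt_k(1-q^k)/(1-q^n)$. By concavity of $x\mapsto1-q^x$,
\[
\E[T]-W=\sum_{k=1}^n\frac nk\,\Pi_{k-1}\frac{1-q^{n-k}}{1-q^n}\ge\sum_{k=1}^n\frac nk\cdot\frac{n-k}n=n(H_n-1).
\]

For the upper bound, summation by parts gives $\E[T]-W=\sum_{k=1}^{n-1}(\Pi_k-1)\omega_k$, where
\[
\omega_k:=\frac1{1-q^k}-\frac1{1-q^{k+1}}=\frac{\sinh(\theta/2)}{2\sinh(\theta k/2)\sinh(\theta(k+1)/2)}\le\frac1{\theta k(k+1)}.
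\]
Here we used $\sinh(kx)\ge k\sinh x$ and $\sinh x\ge x$. Since $\sum_{k=1}^{n-1}\frac{kc}{\theta k(k+1)}=n(H_n-1)$, it remains to bound
\[
\sum_{k=1}^{n-1}b_k,\qquad\text{where}\quad b_k:=\frac{\Pi_k-1-kc}{\theta k(k+1)}.
\]

Suppose first that $c\le1$. As $(e^y-1)/y\le1+y$ on $(0,1]$, equation \eqref{eq:rk} gives $r_j-1\le c+c^2\le2c$. Expanding the product $\Pi_k$, we obtain
\[
\Pi_k-1-kc\le kc^2+\Pi_k\sum_{i<j\le k}(r_i-1)(r_j-1)\le2c^2k(k+1)\Pi_k.
\]
Since $c^2/\theta=\kappa$, this shows that
\begin{equation}\label{eq:bk}
b_k\le2\kappa\Pi_k\qquad\text{if }c\le1.
\end{equation}
We now distinguish two cases.

\emph{Case $\kappa\le1$.} Then $c\le1$ and $\Pi_n\le e^{2\kappa}\le e^2$. By \eqref{eq:bk} and \eqref{eq:Wlower}, $\sum_kb_k\le2e^2\kappa n\le2e^2\kappa W$.

\emph{Case $\kappa>1$.} Then $\Pi_n\ge1+\kappa\ge2$, so \eqref{eq:Wlower} gives $\Pi_n\le2\min\{1,c\}W$. Also $\Pi_k\le\Pi_n(1+c)^{-(n-k)}$. Therefore
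\[
\sum_{n/2<k<n}b_k\le\frac4\kappa\sum_{k<n}\Pi_k\le\frac{4\Pi_n}{\kappa c}\le\frac{8W}\kappa.
\]
If $c\ge1$, the terms with $k\le n/2$ add up to at most $2^{-n/2}\Pi_n/\theta\le2n^22^{-n/2}W/\kappa$. If $c<1$, then $\Pi_n\ge(1+c)^n\ge2^\kappa$. Moreover $\Pi_k\le\Pi_n^{1/2}$ for $k\le n/2$, because $r_j$ is increasing. By \eqref{eq:bk}, these terms add up to at most
\[
\kappa n\Pi_n^{1/2}\le\kappa n2^{-\kappa/2}\cdot2cW=2\kappa^22^{-\kappa/2}W.
\]
In both situations their sum is $O(W/\kappa)$. This proves the inequalities.

For the last claim, take any sequence $p(n)$. Passing to a subsequence, either $\kappa\to\infty$ or $\kappa$ is bounded. In the first case the error is $o(W)$. In the second, $\Pi_n-1\le e^{2\kappa}-1=O(\kappa)$ and $1-q^n\ge c/2$ for large $n$, so $W=O(n)$.
\end{proof}

Every sequence $p(n)$ has a subsequence that falls in one of the following regimes.

\begin{corollary}\label{cor:regimes}
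Let $p=p(n)\in(0,1)$ and $y_n:=n^2p-L_n$. As $n\to\infty$,
\[
\E[T]\sim\begin{cases}
n\ln n & \text{if }y_n\to-\infty,\\[3pt]
(1+e^y)\,n\ln n & \text{if }y_n\to y\in\mathbb R,\\[3pt]
e^{n^2p}/(np) & \text{if }y_n\to\infty\text{ and }p=o(n^{-3/2}),\\[3pt]
\dfrac{e^{nI(c)+c/2}}{\sqrt{1+c}\,(1-e^{-c})} & \text{if }y_n\to\infty\text{ and }p\to0,\\[10pt]
(q;q)_\infty\,\dfrac{n^n}{n!}\,q^{-n(n+1)/2} & \text{if }p\sqrt n\to\infty.
\end{cases}
\]
In particular, for $p=c_0/n$ with $c_0>0$ constant,
\[
\E[T]\sim A(c_0)e^{nI(c_0)},\qquad A(c_0):=\frac{e^{c_0/2+c_0^2I'(c_0)/2}}{\sqrt{1+c_0}\,(1-e^{-c_0})}.
\]
\end{corollary}
\begin{proof}
If $\kappa\to\infty$, then $\Pi_n\to\infty$ and $W\sim\Pi_n/(1-e^{-c})$. We evaluate this with \cref{prop:Pi}.
\begin{itemize}
\item If also $p\to0$, then $\epsilon_1\to0$, and $W$ is equivalent to the fourth expression.
\item If also $p=o(n^{-3/2})$, then $nI(c)=nc+O(nc^2)=n^2p+o(1)$, and $W$ is equivalent to the third expression.
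\item If $p\sqrt n\to\infty$, then $\epsilon_2\to0$ and $\sum_{k\ge n}q^k\le e^{-np}/p\to0$. So $W$ is equivalent to the fifth expression.
\end{itemize}
When $y_n\to y$, we get $W\sim ne^{n^2p}/(n^2p)\sim e^yn\ln n$, and \cref{thm:mean} gives the second line. Now $\E[T]$ is increasing in $p$ and at least $nH_n$. Comparing with the second line for arbitrarily negative $y$ gives the first line. Comparing for arbitrarily large $y$ shows that $\E[T]/(n\ln n)\to\infty$ when $y_n\to\infty$. In that case $\E[T]\sim W$, which gives the other three lines.

For $p=c_0/n$, insert $c=c_0+c_0^2/(2n)+O(n^{-2})$ in the fourth line.
\end{proof}

\subsection{Comparison with the mean-field analysis}\label{sec:meanfield}

For $p=c_0/n$, the mean-field value $q_*^{-n}$ has order $(1+c_0)^n$. This is too small by an exponential factor, because $(e^{c_0x}-1)/x>c_0$ implies $I(c_0)>\ln(1+c_0)$. More generally, the mean-field prediction has the right order only while the classical term does.

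\begin{corollary}\label{cor:meanfield}
For every sequence $p=p(n)\in(0,1)$, we have $q_*^n\,\E[T]\to\infty$. Moreover, each of the statements $\E[T]=\Theta(n\ln n)$ and $\E[T]=\Theta(n\ln n+q_*^{-n})$ is equivalent to $n^2p\le L_n+O(1)$.
\end{corollary}
\begin{proof}
If $c\le n^{-1/4}$, then \cref{thm:mean} and \eqref{eq:Wlower} give, for large $n$,
\[
\E[T]\ge n(H_n-1)+n^{1/4}(\Pi_n-1)\ge n^{1/4}\Pi_n\ge n^{1/4}q_*^{-n}.
\]
Now let $c>n^{-1/4}$. We have
\[
\frac{r_k-1}{r_1-1}=\frac1k\sum_{j=0}^{k-1}e^{\theta j}\ge1+\frac{\theta(k-1)}2,
\qquad\text{so}\qquad
\frac{r_k}{r_1}\ge1+\frac c{1+c}\cdot\frac{\theta(k-1)}2.
\]
Hence
\[
q_*^n\,\E[T]\ge\prod_{k=1}^n\frac{r_k}{r_1}\ge\frac{c^2(n-1)}{4(1+c)}\ge\frac{n-1}{8\sqrt n}.
\]
This proves the first claim. It makes the two statements about $\E[T]$ equivalent to each other. By \cref{cor:regimes} and monotonicity in $p$, the first holds exactly when $y_n$ is bounded above.
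\end{proof}

\subsection{Distribution}\label{sec:law}

A matrix is \emph{totally nonnegative} if all its minors are non-negative. We need two known results.

\begin{theorem}[{\cite[Theorem 1.2]{Fil09}}]\label{thm:fill}
Consider an irreducible Markov chain on $\{0,\dots,n\}$ that starts at $0$ and moves up by at most one in each step. Let $\beta_1,\dots,\beta_n$ be the eigenvalues of its transition matrix restricted to $\{0,\dots,n-1\}$. The hitting time of $n$ has generating function $\prod_{k}\frac{(1-\beta_k)z}{1-\beta_kz}$.
\end{theorem}

\begin{theorem}[\cite{GK37}; see also \cite{Pin98}]\label{thm:GK}
A totally nonnegative matrix of order $n+1$ has real eigenvalues $\mu_0\ge\dots\ge\mu_n\ge0$. If its last row and column are deleted, the resulting matrix has real eigenvalues $\beta_1\ge\dots\ge\beta_n$ with $\mu_k\le\beta_k\le\mu_{k-1}$.
\end{theorem}

The latter is usually stated for matrices whose minors are all positive, with strict inequalities. The version above follows by continuity, since those matrices are dense among the totally nonnegative ones~\cite{Whi52}.

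Define
\[
m:=\sum_{k=1}^n\frac1{1-\lambda_k},\qquad \Delta:=\frac1{1-\lambda_1}=\frac1{p+q/n}.
\]
Note that $1\le\Delta\le\min\{n,1/p\}$.

\begin{theorem}\label{thm:law}
For all $n$ and $p\in(0,1)$, the hitting time $T$ is distributed as a sum of $n$ independent geometric variables on $\{1,2,\dots\}$, whose failure probabilities satisfy $\lambda_k\le\beta_k\le\lambda_{k-1}$. Moreover, $\E[T]\ge m$ and
\[
\dW\big(T,\;m+(\E[T]-m)\,\xi\big)\le5\Delta.
\]
\end{theorem}
\begin{proof}
Let $P$ be the transition matrix of the irreducible chain $|S_t|$ on $\{0,\dots,n\}$.

We first find its eigenvalues. Let $h_k(j):=\binom jk/\binom nk$, the probability that a uniformly random $k$-set $A$ lies in a given $j$-set. We have $A\subseteq S_{t+1}$ exactly when $A\setminus\{C_t\}\subseteq S_t$ and no type of $A$ is lost in round $t$. Hence $Ph_0=h_0$, and for $k\ge1$
\[
Ph_k=\lambda_kh_k+\frac kn\,q^kh_{k-1}.
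\]
The functions $h_0,\dots,h_n$ form a basis, so $P$ has eigenvalues $\lambda_0>\dots>\lambda_n=0$.

Next, $P$ is the product of a draw matrix and a loss matrix. The draw matrix is bidiagonal with non-negative entries, hence totally nonnegative. The loss matrix has entries $\binom ijq^jp^{i-j}$. It arises from the Pascal matrix, which is totally nonnegative~\cite{GV85}, by positive scalings of rows and columns. By the Cauchy--Binet formula, $P$ is totally nonnegative. \Cref{thm:fill,thm:GK} now give the first claim, and with it $\E[T]=\sum_k1/(1-\beta_k)\ge m$.

Write $T=G+T'$, where $G$ is the summand with failure probability $\beta_1\in(0,1)$. Interlacing gives
\[
m-\Delta\le\E[T']\le m-1.
\]
Put $a:=\lambda_1$. Then $\beta_{k+1}\le\lambda_k\le a^k$. By the inequality of arithmetic and geometric means, $1-a^k\ge k(1-a)a^{(k-1)/2}$. Therefore
\[
\Var T'\le\sum_{k\ge1}\frac{a^k}{(1-a^k)^2}\le\sum_{k\ge1}\frac{a\Delta^2}{k^2}\le2\Delta^2,
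\]
and $\E|T'-m|\le(1+\sqrt2)\Delta$.

Finally, realize $G$ as $\lceil b\xi\rceil$ with $b:=1/\ln(1/\beta_1)$. Then $|G-b\xi|\le1$ and $0\le\E[G]-b\le1$. It follows that
\[
|\E[T]-m-b|=\big|(\E[G]-b)+(\E[T']-m)\big|\le\Delta.
\]
The three errors add up to at most $(2+\sqrt2)\Delta+1\le5\Delta$.
\end{proof}

For $\kappa_0\ge0$, consider the birth--death process on $\{0,1,\dots\}$ with birth rate $\kappa_0$ and death rate $j$ in state $j$. Let $R_{\kappa_0}$ be the time it takes to hit $0$ when started from its stationary law, which is Poisson of mean $\kappa_0$. In particular $R_0=0$. Let $\mathcal G$ be an independent standard Gumbel variable, and let $\gamma$ be Euler's constant.

\begin{theorem}\label{thm:limits}
Let $p=p(n)\in(0,1)$ and $n\to\infty$.
\begin{enumerate}
\item If $n^2p\to\kappa_0\in[0,\infty)$, then $(T-n\ln n)/n$ converges in law to $\mathcal G+R_{\kappa_0}$, and
\[
\E[T]=n\ln n+n\Big(\gamma+\int_0^{\kappa_0}\frac{e^x-1}x\,dx\Big)+o(n).
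\]
\item If $n^2p\to\infty$, then $(T-n\ln n)/W$ converges to $\xi$ in Wasserstein distance. In particular, if $n^2p-L_n\to y\in\mathbb R$, then $T/(n\ln n)$ converges in law to $1+e^y\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Here $\kappa\to\kappa_0$. Uniformly in $j\le n$, we have $q^{-j}=1+O(1/n)$ and $r_j=1+\kappa/n+O(n^{-2})$. So the $k$-th term of \eqref{eq:exact} is $\frac nke^{\kappa k/n}(1+O(1/n))$, and
\[
\E[T]=nH_n+n\sum_{k=1}^n\frac{e^{\kappa k/n}-1}k+O(\ln n).
\]
The sum is a Riemann sum, and the formula for the mean follows. Since $T\ge\tau$ and $\E[T-\tau]=O(n)$, the variables $X_n:=(T-n\ln n)/n$ are tight.

Fix $s>0$ and take $w=e^{s/n}$ in \eqref{eq:Phi}. Then $n(w-1)=s+O(1/n)$ and
\[
\frac{n(w-\lambda_j)}{jq^j}=r_j+\frac{n(w-1)}{jq^j}=\Big(1+\frac sj\Big)\Big(1+\frac\kappa n+O\Big(\frac1{nj}\Big)\Big).
\]
So, uniformly in $k$, the $k$-th term of \eqref{eq:Phi} equals
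\[
\frac{\Gamma(k+s)}{\Gamma(s)\,k!}\,e^{\kappa k/n}\Big(1+O\Big(\frac{\ln n}n\Big)\Big).
\]
As $\Gamma(k+s)/k!\sim k^{s-1}$, we conclude that
\[
\E[e^{-sX_n}]=\frac{n^s}{\Phi(e^{s/n})}\longrightarrow\frac{\Gamma(1+s)}{s\int_0^1x^{s-1}e^{\kappa_0x}\,dx}.
\]
The numerator is $\E[e^{-s\mathcal G}]$. Started at $0$, the birth--death process is at $0$ at time $t$ with probability $\exp(-\kappa_0(1-e^{-t}))$. Started from its stationary law, it is at $0$ with probability $e^{-\kappa_0}$. The renewal equation therefore gives
\[
\frac{e^{-\kappa_0}}s=\E[e^{-sR_{\kappa_0}}]\int_0^\infty e^{-st}e^{-\kappa_0(1-e^{-t})}\,dt.
\]
Substituting $x=e^{-t}$ shows that the limit above is the Laplace transform of $\mathcal G+R_{\kappa_0}$.

Since $\E[e^{-2sX_n}]$ is bounded, the variables $e^{-sX_n}$ are uniformly integrable. So every subsequential limit of $X_n$ has this Laplace transform on $(0,\infty)$, which determines its law.

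\emph{Part 2.} By \eqref{eq:Wlower}, $\Delta\le n=o(W)$. By \cref{thm:mean}, $\E[T]=n\ln n+W+o(W)$. In view of \cref{thm:law}, it suffices to show that $nH_n-m=o(W)$. From $k/n\le1-\lambda_k\le k(p+1/n)$ we get
\[
0\le nH_n-m\le nH_n\frac{np}{1+np}\le H_n\min\{n,\kappa\}.
\]
If $\kappa\le\sqrt n$, this is $O(n)=o(W)$. If $\kappa>\sqrt n$, then $W\ge(1+n^{-1/2})^n-1$, which exceeds every power of $n$. The last claim follows from $W\sim e^yn\ln n$.
\end{proof}

\section{Non-uniform losses}\label{sec:nonuniform}

We return to arbitrary $p_1,\dots,p_n\in[0,1)$, not all zero, and define
\[
\alpha:=1-Q,\qquad W:=\frac{1-\pi_*}{\alpha\,\pi_*},
\]
with $\pi_*$ given by \eqref{eq:pi}. For equal loss probabilities this agrees with \eqref{eq:defs}. The size of the collection is no longer a Markov chain, so we work with the decomposition $T=Z+R$ of \cref{lem:renewal}. In the three lemmas below, $n\to\infty$ along an arbitrary sequence of loss vectors.

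\begin{lemma}\label{lem:Z}
We have $\E|Z-n\ln n|=o(n\ln n+W)$.
\end{lemma}
\begin{proof}
By \cref{lem:reversal}, $Z$ has the law of $\tau$ under the measure with density $Y/\pi_*$. Under that measure, and given the chain $(A_k)$, the $M_k$ are independent and geometric with failure probabilities $q_{A_k}(1-k/n)\le1-k/n$. So $Z$ is stochastically smaller than $\tau$, and $\E[(Z-n\ln n)^+]=O(n)$.

If $W>n^2$, then $(n\ln n-Z)^+\le n\ln n=o(W)$. Otherwise $1/\pi_*=1+\alpha W\le1+n^2$. Fix $\epsilon\in(0,1)$ and let $t=\lfloor(1-\epsilon)n\ln n\rfloor$. By \eqref{eq:NA}, for large $n$,
\[
\Pr(Z\le t)\le\frac{\Pr(\tau\le t)}{\pi_*}\le(1+n^2)\big(1-(1-1/n)^t\big)^n\le(1+n^2)e^{-n^\epsilon/2}.
\]
Thus $\E[(n\ln n-Z)^+]\le(\epsilon+o(1))n\ln n$, and $\epsilon$ is arbitrary.
\end{proof}

The next lemma will show that a broken collection is rarely restored quickly.

\begin{lemma}\label{lem:return}
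Suppose that $W/n\to\infty$. Fix $\epsilon\in(0,1)$ and let $s=\lceil\epsilon n\rceil$. Then $n\alpha v_s\to0$.
\end{lemma}
\begin{proof}
Order the types so that $p_1\ge p_2\ge\dots\ge p_n$. Put
\[
x_i:=\frac{np_i}{q_i},\qquad a_i:=q_i\Big(1-\frac1n\Big),\qquad \nu:=\sum_{i\ge2}\frac{x_i}{1+x_i}.
\]
By \eqref{eq:NA} and the geometric law of $\tau_i$,
\[
v_s\le\prod_i\varphi_i,\qquad\text{where}\quad\varphi_i:=\E[q_i^{\tau_i\wedge s}]=\frac{1+x_ia_i^s}{1+x_i}\le1.
\]
We have $x_ia_i^s\le np_iq_i^{s-1}\le n/s\le1/\epsilon$, and also $a_i^s\le e^{-\epsilon}$. With $K:=1+1/\epsilon$ and $\eta:=1-e^{-\epsilon}$, these give
\begin{equation}\label{eq:phi}
\varphi_i\le\frac K{1+x_i}\qquad\text{and}\qquad\varphi_i\le\exp\Big(-\frac{\eta\,x_i}{1+x_i}\Big).
\end{equation}
Moreover, $n\alpha\le\sum_ix_i\le(1+x_1)(1+\nu)$. Passing to a subsequence, one of three cases occurs.
\begin{enumerate}
\item \emph{$\nu\to\infty$.} Use the first bound in \eqref{eq:phi} for $i=1$ and the second for $i\ge2$. This gives $n\alpha v_s\le K(1+\nu)e^{-\eta\nu}\to0$.

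\item \emph{$\nu$ is bounded and $x_2\to\infty$.} Use the first bound for $i=1,2$. This gives $n\alpha v_s\le K^2(1+\nu)/(1+x_2)\to0$.

\item \emph{$\nu$ and $x_2$ are bounded.} Then $\Lambda:=\sum_{i\ge2}x_i\le(1+x_2)\nu$ is bounded. Since $\E[q_1^{\tau_1}]=1/(1+x_1)$, we may consider the measure with density $(1+x_1)q_1^{\tau_1}$. Under it, $\tau_1$ has mean $1/(1-a_1)\le n$, and the later draws are still independent and uniform. So every $\tau_i$ has mean at most $2n$. By Jensen's inequality and $n\ln(1/q_i)\le x_i$,
\[
\pi_*\ge\frac{e^{-2\Lambda}}{1+x_1}.
\]
Hence $v_s\le\varphi_1\le Ke^{2\Lambda}\pi_*$, and $n\alpha v_s=O(n\alpha\pi_*)=O(n/W)\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:R}
If $W/n\to\infty$, then $\dW(R/W,\xi)\to0$.
\end{lemma}
\begin{proof}
By \cref{lem:decay}, $W\le n/\pi_*$, so $\pi_*\to0$. We claim that $\alpha D(1)\to1$, which means that $\E[R]\sim W$.

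For the lower bound, note that $v_t\ge Q^t$. Fix $K>0$ and keep only the terms with $t<\lceil K/\alpha\rceil$. This gives $\alpha D(1)\ge1-e^{-K}-(K+1)\pi_*$, and $K$ is arbitrary.

For the upper bound, consider how the collection can be complete at time $t+1$. Either it was complete at time $t$ and nothing was lost, or exactly one type was missing and that type was drawn. Hence $v_{t+1}\le Qv_t+1/n$. Summing over $t<s$ gives $\alpha\sum_{t<s}v_t\le1+s/n$. With $s=\lceil\epsilon n\rceil$, \cref{lem:decay,lem:return} yield
\[
\alpha D(1)\le1+\frac sn+n\alpha v_s=1+\epsilon+o(1).
\]
This proves the claim.

Now fix $x>0$ and let $z=e^{-x/W}$. By \cref{lem:decay},
\[
0\le D(1)-D(z)\le\frac xW\sum_tt\,\delta_t=\frac xW\sum_{s\ge1}\sum_{t\ge s}\delta_t\le\frac{xn}W\,D(1).
\]
So $(1-z)D(z)/\pi_*\to x$, and \cref{lem:renewal} gives $\E[e^{-xR/W}]\to1/(1+x)$. Thus $R/W$ converges in law to $\xi$. These variables are non-negative and their means converge to $1$, so the convergence also holds in Wasserstein distance.
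\end{proof}

\begin{theorem}\label{thm:nonuniform}
As $n\to\infty$, uniformly over all $p_1,\dots,p_n\in[0,1)$ that are not all zero,
\[
\dW\big(T,\;n\ln n+W\xi\big)=o(n\ln n+W).
\]
In particular, $\E[T]\sim n\ln n+W$.
\end{theorem}
\begin{proof}
Take any sequence of loss vectors. Passing to a subsequence, either $W/n\to\infty$ or $W=O(n)$. In the first case the claim follows from \cref{lem:renewal,lem:Z,lem:R}.

In the second case, note that $W$ is continuous in $p_1$. It tends to infinity as $p_1\to1$, because $\pi_*\le q_1$. For large $n$ we can therefore raise $p_1$ until $W=n\sqrt{\ln n}$. By the first case, the modified process has expected hitting time $(1+o(1))n\ln n$. By \cref{obs:monotone}, the original process then satisfies $\E|T-\tau|=\E[T]-nH_n=o(n\ln n)$. The claim follows, since $\E|\tau-n\ln n|=O(n)$ and $W=O(n)$.
\end{proof}

When the losses are small, the result depends only on their sum.

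\begin{corollary}\label{cor:small}
Suppose that $n^2\sum_ip_i^2\to0$, and let $\sigma:=n\sum_ip_i>0$. Then
\[
\E[T]\sim n\ln n+n\,\frac{e^\sigma-1}\sigma.
\]
\end{corollary}
\begin{proof}
By \cref{lem:decay}, and by \eqref{eq:NA} with $t\to\infty$,
\[
Q^n\le\pi_*\le\prod_i\frac1{1+np_i/q_i}.
\]
Both sides equal $e^{-\sigma+o(1)}$. Also $\sum_ip_i\le(n\sum_ip_i^2)^{1/2}\to0$, so $\alpha\sim\sigma/n$. If $\sigma\to\infty$, then $W\sim ne^\sigma/\sigma$. If $\sigma$ is bounded, then $W\le n/\pi_*=O(n)$ and $n(e^\sigma-1)/\sigma=O(n)$. Passing to subsequences, the claim follows from \cref{thm:nonuniform}.
\end{proof}

\end{document}
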